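# Counting Information Sources without Separation under the SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown set of $S$ nodes of the infinite $(g+1)$-regular tree starts a Susceptible-Infected-Recovered (SIR) process at time zero, with infection probability $q$ and recovery probability $p$. The currently infected nodes are observed once, at an unknown time. We ask whether $S$ can be estimated when the sources are placed arbitrarily, perhaps so as to imitate an older outbreak with fewer sources. For $gq>1$, we prove that a constant-factor estimate exists, valid at all times beyond a constant with probability tending to one as $S$ grows, if and only if $p>0$ and $q<1$. No estimator achieves a factor below $\sqrt{g/(g-1)}$. This factor is attained asymptotically when the time is known and $gq\ge4$. It is also attained when the time is unknown, for fixed $p>0$, $q<1$ and sufficiently large $g$, because the time can then be recovered exactly.

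**Index Terms**—Information source detection, number of sources, SIR model, branching processes

## 1 Introduction

An investigator who discovers a widespread rumor or infection wants to know whether it was introduced once or many times. The size of the outbreak does not answer this, since a few early sources and many recent ones can infect the same number of nodes. A coordinated campaign may even place its sources so that the result resembles one spontaneous cascade.

The analysis of source detection on trees began with Shah and Zaman [1] for the SI model. Zhu and Ying [2] treated the SIR model with susceptible and recovered nodes indistinguishable. Chen, Zhu and Ying [3] extended that work to multiple sources. For a known number of well-separated sources on a regular tree with $gq>1$, they proved that each of their estimators lies near a real source with high probability. For an unknown number they proposed a heuristic without a guarantee. Their later result for random graphs [4] also takes the number of sources as a given constant.

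The number of sources has mostly been studied under the SI model. Luo, Tay and Leng [5] estimate it, with a detection guarantee for at most two sources on geometric trees. Prakash, Vreeken and Faloutsos [6] select it by description length. Ji, Tay and Varshney [7] estimate it on trees when the spreading is deterministic. Other work on multiple sources considers different start times [8], distant sources [9], or independently placed sources [10]. We know of no guarantee for counting that holds for every placement.

This paper asks whether a placement of many sources can defeat every counting method. Under the SI model it can, since the nodes infected by an old outbreak may simply be taken as the sources of a new one. Under the SIR model that imitation leaves out the recovered nodes. They are invisible, but they stop the infection from flowing backward, and we show that their absence is detectable. On the $(g+1)$-regular tree with simultaneous sources, we prove the following.

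- If $gq>1$, a constant-factor count from a snapshot of unknown, sufficiently large age is possible exactly when $p>0$ and $q<1$. No separation of the sources and no upper bound on their number is assumed.
- The factor cannot be smaller than $\sqrt{g/(g-1)}$. If the age is known and $gq\ge4$, an explicit estimator attains this factor as $S\to\infty$.
- For fixed $p>0$, $q<1$ and large $g$, any age $t\ge2$ can be determined exactly as $S\to\infty$. The optimal factor for an unknown age is then also $\sqrt{g/(g-1)}$.

Two of our tools come from earlier work. One is the one-time-slot branching process of [2], [3]. The other is the use of alternating weights to undo random erasures, as in Goodman's estimator of the number of classes [11] and in population recovery [12].

## 2 Basic Model

### 2.1 SIR Model

The network is the infinite $(g+1)$-regular tree, with $g\ge2$. In each time slot, an infected node infects each susceptible neighbor with probability $q\in(0,1]$, and then recovers with probability $p\in[0,1]$. At time zero the nodes of a finite nonempty set $A$ are infected, and all others are susceptible. Let $S=|A|$.

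We construct the process from independent geometric variables on $\{1,2,\dots\}$. The *clocks* of a node $x$ are its infectious period $R_x$, with parameter $p$, and a variable $\xi_{xy}$ with parameter $q$ for each neighbor $y$. If $p=0$ then $R_x=\infty$. The delay from $x$ to $y$ is $\xi_{xy}$ if $\xi_{xy}\le R_x$, and is infinite otherwise. Let $D(x,y)$ be the sum of the delays along the path from $x$ to $y$. Node $y$ has infection time $\tau(y)=\min_{a\in A}D(a,y)$, and it is in the infected state at time $s$ when $\tau(y)\le s<\tau(y)+R_y$.

### 2.2 Problem Description

The snapshot is the set $I$ of nodes in the infected state at time $t$. We call $t$ the *age*. An estimator may use $I,g,p,q$, but not $t$ unless stated otherwise.

A statement holds *with high probability* (w.h.p.) if its probability tends to one as $S\to\infty$, uniformly over the placement of the sources and over the permitted ages. A factor $K$ is *achievable* if there are an estimator $\hat S$ and a constant $t_0$ such that $S/K\le\hat S\le KS$ w.h.p. for $t\ge t_0$. Some restriction on the age is necessary, since every finite set is its own snapshot at age zero.

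Fix an arbitrary end of the tree and regard it as the top. Every node then has one parent and $g$ children, which we order from left to right. Two nodes are *incomparable* if neither is an ancestor of the other.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $T_x$ | node $x$ together with its descendants |
| $h(x)$ | *height*: the largest distance from $x$ to a node of $I\cap T_x$, or $-\infty$ if there is none |
| $n_k$ | the number of nodes of height $k$, for $k\ge0$ |
| free node | a node $x$ with $T_x\cap A=\emptyset$ |
| lowest source | a source $a$ with $T_a\cap A=\{a\}$ |
| source edge | an edge from a source to a free child |
| $F$ | the number of source edges |

Nodes of equal finite height are incomparable, and $n_k$ is nonincreasing in $k$. Also,

$$(g-1)S<F\le gS. \tag{1}$$

To see this, assign to each edge from a source to a non-free child $c$ a source of $T_c$ nearest to $c$. The assignment is injective, and it misses every source that has no source above it. So there are fewer than $S$ such edges.

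## 3 Main Results

### 3.1 Counting When the Age Is Unknown

An *$m$-path* is a downward path $x_0,\dots,x_m$, with *top* $x_0$. Its *side children* are the children of $x_0,\dots,x_{m-1}$ that are not on the path. For $k\ge m$, an $m$-path is

- a *$k$-stem* if $h(x_0)=k$ and all its side children have height $-\infty$;
- a *$k$-comb* if $h(x_m)\ge k$ and each of $x_0,\dots,x_{m-1}$ has a side child with height in $[0,k-L]$.

Let $\mathrm{stem}_k$ be the number of $k$-stems. Let $\mathrm{comb}_k$ be the largest number of $k$-combs with pairwise incomparable tops. The constants $m,L,\rho,\sigma,\delta$ depend only on $g,p,q$ and are chosen in Section 5.1.

**Algorithm 1. Counting by the First Alarm**

1. For $k=m,m+1,\dots$, raise an alarm at $k$ if
$$n_k\le\max\{1,\rho n_{k-1}\},\quad\text{or}\quad \mathrm{stem}_k<\sigma n_k,\quad\text{or}\quad \mathrm{comb}_k>\delta n_k.$$
2. Let $\hat k$ be the first alarm, and output $\hat S=n_{\hat k-1}$.

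As an example, suppose that an old outbreak once ran down an $m$-path without infecting any side child. The nodes of the path have recovered, so the side branches stay empty and we observe a stem. Recent sources can imitate this from far below $x_m$, but they leave the path susceptible. The infection may then climb the path and enter $m$ side branches late, which produces a comb. In the old outbreak, a comb would require $m$ independent long delays.

**Theorem 1.** *Assume $gq>1$, $p>0$ and $q<1$. There are constants $K$ and $t_0$, depending only on $g,p,q$, with the following property. For every $\epsilon>0$ there is $y$ such that, for every source set and every $t\ge t_0$, Algorithm 1 satisfies*

$$P\big(S/K-y\le\hat S\le KS+y\big)\ge1-\epsilon .$$

*Moreover, $|\hat k-t|\le K$ w.h.p.*

The upper bound holds even for $S=1$. Hence a single source can be reliably distinguished from every sufficiently large set of sources. The proof has three steps.

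1. No alarm is raised while $n_{k-1}$ is much larger than $S$.
2. Slightly above height $t$, almost all stems lie at deterministic places that we call sites.
3. If sites are few, the stem test or the test on $n_k$ raises an alarm. If they are many, backward infection raises the comb alarm.

### 3.2 Limits of Counting

**Theorem 2.**

*(a) If $p=0$ or $q=1$, no factor is achievable.*

*(b) For all $g,p,q$, no factor below $\sqrt{g/(g-1)}$ is achievable, even if the estimator is given $t$.*

Theorems 1 and 2 show that, when $gq>1$, some factor is achievable if and only if $p(1-q)>0$.

### 3.3 Optimal Counting When the Age Is Known

By (1), it suffices to estimate $F$. Call the first $\lceil g/2\rceil$ children of a node, and the edges to them, *left*. Call the others *right*. Let $h^+(x)$ be defined like $h(x)$, but using only downward paths of right edges.

Let $\pi_n$ be the probability that a branching process with $\mathrm{Bin}(\lfloor g/2\rfloor,q)$ offspring reaches generation $n$, and put

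$$\beta_t=q\pi_{t-1},\qquad \alpha=1-(1-\beta_t)^{\lceil g/2\rceil},\qquad \lambda=\frac{1-\alpha}{\alpha}.$$

**Algorithm 2. Counting Source Edges**

1. Mark every node that has a left child $c$ with $h^+(c)\ge t-1$.
2. Let $N(c)$ be the number of marked nodes in $T_c$. With $0^0=1$, compute
$$\hat F=\frac1{\beta_t}\sum_{c:\ h^+(c)=t-1}(-\lambda)^{N(c)} .$$
3. Output $\hat S=\hat F/\sqrt{g(g-1)}$.

**Theorem 3.** *Assume $gq\ge4$. For every $p\in[0,1]$, every source set and every known age $t\ge1$,*

$$E\hat F=F,\qquad \operatorname{Var}\hat F\le30\,gS/q .$$

*Consequently, every factor above $\sqrt{g/(g-1)}$ is achievable when the age is known.*

### 3.4 Finding the Age Exactly

Let $\ell=\lceil\sqrt g\rceil$. A node is *$k$-exposed* if it has a child of height $k$, no child of height $k-1$, and at least $\ell$ children of height less than $k$, including height $-\infty$. A $k$-exposed node is *$k$-late* if it has a child of height $k-2$, and is *$k$-silent* otherwise.

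**Algorithm 3. Dating the Snapshot**

1. For $k\ge2$, compute $\Delta_k=g^{-1}\,\#\{k\text{-silent nodes}\}-\#\{k\text{-late nodes}\}$.
2. Output the least $k\ge2$ with $\Delta_k\le g^{-4}n_{k-1}$. If there is none, output 2.

For $k<t$, silent nodes are typically recovered parents. For $k=t$ they are typically susceptible parents of sources, and such parents are often infected from below and become late.

**Theorem 4.** *Fix $p>0$ and $q<1$. There is $g_0(p,q)$ such that, for $g\ge g_0$ and $t\ge2$, Algorithm 3 outputs $t$ w.h.p.*

Running Algorithm 3 and then Algorithm 2 matches the bound of Theorem 2(b).

**Corollary 5.** *For fixed $p>0$, $q<1$ and all sufficiently large $g$, the infimum of the achievable factors for an unknown age is exactly $\sqrt{g/(g-1)}$.*

## 4 Preliminary Lemmas

In this section $gq>1$, $p>0$ and $q<1$.

A node is a *spark* if it starts an infinite downward path on which every $\xi$ equals 1. In the language of [2], [3], its one-time-slot branching process survives. This has probability $\pi>0$. An edge from $x$ to a child $c$ is *fast* if $\xi_{xc}=1$ and $c$ is a spark. This has probability $\beta=q\pi$, and $1-\pi=(1-\beta)^g$. We have

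$$h(x)\ge t-\tau(x)\ \text{ if $x$ is a spark and }\tau(x)\le t,\qquad h(x)\le t-\tau(x)\ \text{ if $x$ is free.} \tag{2}$$

For the first inequality, $\tau$ tends to infinity along the path from the spark and increases by at most one per step, so it takes the value $t$. For the second, infection enters a free subtree only through its root.

Let $Z_s$ be the number of free nodes with $\tau=s$, and let $V_s=\sum_{j\le s}Z_j$. Let $Y$ be the number of non-free nodes that are ever infected. A set of pairwise incomparable non-free nodes has at most $S$ members, so

$$n_k\le S+V_{t-k},\qquad V_{s+1}\le g(V_s+Y). \tag{3}$$

The source edges are fast independently of each other. By (2), for $t\ge1$,

$$\min\{V_1,n_{t-1}\}\ge\beta F/2\ge\beta S/2\quad\text{w.h.p.} \tag{4}$$

**Lemma 6.** *Let $b=(gq-1)/(gq+1)$. Fix an event $\mathcal E$ of probability $u>0$ that is determined by the clocks in $T_x$, and translate it to every node $x$. Fix $v>0$, and give each node an event of probability at most $v$ that is determined by its own clocks. For every $\epsilon>0$ there is $y$, independent of $A$, such that with probability at least $1-\epsilon$ the following hold for all $s$.*

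*(a) $Y\le C_0S+y$, where $C_0$ depends only on $p$ and $q$.*

*(b) If $V_s\ge y$, then $Z_s\ge bV_s$.*

*(c) If $V_s\ge y$, then between $uZ_s/2$ and $2uZ_s$ of the free nodes with $\tau=s$ satisfy $\mathcal E$. In every case, at most $2uV_s+y$ free nodes with $\tau\le s$ satisfy $\mathcal E$.*

*(d) At most $2v(V_s+Y)+y$ nodes with $\tau\le s$ satisfy their own events.*

**Proof.** At most $2S$ nodes are sources or have two or more non-free children. The other non-free nodes form at most $2S$ vertical paths, which infection can enter only at their ends. A delay is finite with probability $\theta=q/(q+p(1-q))<1$. So the number of nodes of a path that can be reached from a given end is dominated by a geometric variable of mean $1/(1-\theta)$. For each of the two directions, these bounds are independent over the paths. The law of large numbers gives (a).

List the infected nodes in order of infection time, breaking ties by a fixed rule, and reveal the clocks of each node when it is listed. The next node is determined by the clocks already revealed, and its own clocks are independent of them. Domination by independent Bernoulli variables and the strong law give (d).

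In the same list, the numbers of children with $\xi=1$ of successive free nodes are independent $\mathrm{Bin}(g,q)$ variables. The first $V_{s-1}$ of them sum to at most $V_s$. Put $\mu=(1+gq)/2$. With probability as close to one as we wish, the first $n$ of them sum to at least $\mu n$ for all $n\ge n_0$. Then $V_s\ge\mu V_{s-1}$ whenever $V_s\ge\mu n_0$. This is (b), since $b=1-1/\mu$.

Given the states up to time $s$, the free nodes with $\tau=s$ have disjoint subtrees whose clocks are independent and have their original law. By the Chernoff bound, the first assertion of (c) fails at $s$ with conditional probability at most $2e^{-uZ_s/8}$. The times with $Z_s\ge bV_s$ and $V_s\ge y$ have distinct values of $V_s$. The total failure probability at those times is therefore at most $\sum_{n\ge y}2e^{-ubn/8}$, which is small for large $y$. The second assertion follows by summing over time. ∎

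Consider the process started from a node $x$ alone, either on the whole tree or confined to $T_x$. We say that $x$ *stalls until $u$* if some node is in the infected state at time $u$, but no spark has been infected by time $u$.

**Lemma 7.** *There are constants $B\ge g$ and $\nu\in[1-\beta,1)$ such that, in both versions, $P(x\text{ stalls until }u)\le B\nu^u$.*

**Proof.** Call an infected node a *head* if it is $x$, was infected by one of its children, or was infected with a delay of at least two. The *cluster* of a head consists of the nodes reached from it along downward edges with $\xi=1$, avoiding the node that infected it. The clusters partition the nodes that are ever infected.

Examine the heads in order of infection time. Stop if the current cluster is infinite. Otherwise reveal the clocks of its nodes and continue. At every step the clocks of the current head and of all nodes beyond it are unrevealed. So its cluster is infinite with conditional probability at least $\beta$, and in that case the head is a spark.

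The cluster has one of two possible laws, according to whether $g$ or $g-1$ children of the head are available. Its size has an exponential moment on the event that it is finite, because a supercritical branching process conditioned on extinction is subcritical [13] and the offspring here are bounded. The variables $R$ are independent of the variables $\xi$. Hence, for some $\zeta>0$, the sum $W$ of the infectious periods in the cluster satisfies

$$E\big[e^{\zeta W};\ \text{the cluster is finite}\big]\le1-\beta/2 .$$

Suppose that $x$ stalls until $u$. Then every head infected by time $u$ is examined before we stop. The infectious periods along the path to a node that is infected at time $u$ sum to more than $u$. Thus, for some $n$, the first $n$ clusters are finite and $W_1+\dots+W_n>u$. This has probability at most $e^{-\zeta u}\sum_{n\ge1}(1-\beta/2)^n$. ∎

**Lemma 8.** *Let $\mathcal E_x$ be the event that $x$ is not a spark, or the event that $x$ stalls until a fixed time. For every $\eta>0$, at most $(P(\mathcal E_x)+\eta)S$ sources $a$ satisfy $\mathcal E_a$, w.h.p.*

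**Proof.** Let $f_x$ be the conditional probability of $\mathcal E_x$ given the clocks within distance $n$ of $x$. By symmetry, $E|f_x-\mathbf 1_{\mathcal E_x}|$ does not depend on $x$, and it tends to zero as $n\to\infty$. For fixed $n$, the variance of $\sum_{a\in A}f_a$ is $O(S)$. Apply Markov's and Chebyshev's inequalities. ∎

## 5 Proof of Theorem 1

### 5.1 Choice of the Constants

Set

$$\rho=\frac{\pi b}{4(g+1)},\qquad \gamma=pq(1-q)^{g+1}.$$

Choose an integer $\kappa\ge4$ with $\nu^{\kappa/4}<\rho^2$. Then choose $m\ge1$ with $\nu^{m/3}<\rho^2\gamma^\kappa$. For $L$ a multiple of 12, define

$$M=\kappa L,\qquad d=\lfloor\log_2M\rfloor+1,\qquad t_0=M+m+L+1,$$

$$\sigma_0=\big(pq(1-q)^{g-1}\big)^m\pi,\qquad \sigma=\frac{b\sigma_0}4,\qquad \delta_0=\big(2g^2B\nu^{L/3}\big)^m,\qquad\delta=\frac{6\delta_0}{\pi b},$$

$$\eta=\tfrac12\beta\sigma\rho^{2L+m+1},\qquad \varphi=\beta\gamma^M(q^{d+2}\pi)^m .$$

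As $L\to\infty$, we have $\eta=\rho^{2L}e^{o(L)}$, $\varphi=\gamma^{\kappa L}e^{o(L)}$ and $\delta=\nu^{mL/3}e^{o(L)}$. We can therefore fix $L$ so large that

$$M\ge2m,\qquad d\le L,\qquad 2B\nu^{M/4}\le\eta/4,\qquad \delta<\eta\varphi/4. \tag{5}$$

### 5.2 No Early Alarm

**Claim 1.** *There is a constant $C_1$ with the following property. For every $\epsilon>0$ there is $y$ such that, with probability at least $1-\epsilon$, no alarm is raised at any $k\ge m$ with $V_{t-k}\ge C_1(S+y)$.*

**Proof.** We apply Lemma 6 to the three events used below. Put $r=t-k$. For large $C_1$, (3) and Lemma 6(a) give

$$n_k\le2V_r,\qquad n_{k-1}\le(g+1)V_r .$$

Every free spark with $\tau=r$ has height $k$. Thus Lemma 6(b) and (c) give

$$n_k\ge\pi bV_r/2>\max\{1,\rho n_{k-1}\}.$$

Next, fix an $m$-path with a given top. Require that each $x_i$ with $i<m$ has $R=1$, has $\xi=1$ toward $x_{i+1}$, and has $\xi>1$ toward its other children. Require also that $x_m$ is a spark. This event has probability $\sigma_0$. If the top is free and has $\tau=r$, the event makes the path a $k$-stem. Hence

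$$\mathrm{stem}_k\ge\sigma_0bV_r/2\ge\sigma n_k .$$

Finally, consider a $k$-comb with a free top. Its existence requires $k\ge L$, and (2) gives $\tau(x_i)\le r$ for every $i$. Let $c$ be a side child of $x_i$ with $0\le h(c)\le k-L$. We show that either $\xi_{x_ic}>L/3$ or $c$ stalls until $L/3$ in $T_c$.

Suppose that $\xi_{x_ic}\le L/3$. Then $\tau(c)\le r+L/3$. The process in $T_c$ is alive at time $t$, hence also $L/3$ slots after $\tau(c)$. If it had infected a spark by then, (2) would give $h(c)\ge k-2L/3$, a contradiction.

For a given pair $(x_i,c)$, this alternative has probability at most $2B\nu^{L/3}$, since $\nu\ge1-q$. It depends only on the clocks of $x_i$ and of $T_c$, so these events are independent for different $i$. There are at most $g^{2m}$ choices of the path and its $m$ side children. Therefore a free top of a $k$-comb has $\tau\le r$ and satisfies a fixed event of probability at most $\delta_0$.

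At most $S$ incomparable tops are non-free. By Lemma 6(c), for large $C_1$,

$$\mathrm{comb}_k\le S+2\delta_0V_r+y\le3\delta_0V_r\le\delta n_k .\qquad∎$$

On the event of Claim 1, we have $V_{t-\hat k}<C_1(S+y)$. By (3) and Lemma 6(a),

$$\hat S\le S+g(V_{t-\hat k}+Y)\le K(S+y) \tag{6}$$

for a constant $K$. Also, (4) and Lemma 6(b) show that w.h.p. $V_r\ge(1-b)^{1-r}\beta S/2$ for all $r\ge1$. So Claim 1 gives $\hat k\ge t-K$ w.h.p., after increasing $K$.

### 5.3 An Alarm Shortly after Height $t$

Put $k^*=t+2L+m$. Call an $m$-path a *site* if

1. $T_{x_m}$ contains a source at depth at least $2L$ below $x_m$;
2. $T_{x_m}$ contains a source at depth at most $M$ below $x_m$;
3. $T_{x_0}\setminus T_{x_m}$ contains at most $M$ sources.

Let $J$ be the largest number of sites with pairwise incomparable tops. This number depends only on $A$.

**Claim 2.** *W.h.p., $\mathrm{stem}_{k^*}\le J+\eta S/2$.*

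**Proof.** Different $k^*$-stems have incomparable tops, so it suffices to count the stems that are not sites. Each $k^*$-stem has $h(x_m)=t+2L$. Take a node $z\in I$ at that depth below $x_m$, and a source $a$ with $D(a,z)=\tau(z)$. The distance from $a$ to $z$ is at most $t$. So $a$ lies in $T_{x_m}$ at depth at least $2L$, and condition 1 holds.

Suppose that condition 2 fails. Then $a$ has depth greater than $M$. The process started from $a$ alone is alive at time $t$, and hence at time $M/4$. If it had infected a spark by time $M/4$, that spark would lie at depth greater than $3M/4$. Then (2) would give $h(x_m)>t+M/2\ge t+2L$, a contradiction. Thus $a$ stalls until $M/4$. Different stems give different sources $a$. By Lemmas 7 and 8, there are w.h.p. at most $B\nu^{M/4}S+\eta S/8$ such stems.

Suppose that condition 3 fails. The subtrees of the side children contain more than $M-m\ge M/2$ sources. By (1), applied within each of these subtrees, they contain more than $M/2$ source edges. No source edge ending in these subtrees is fast, because all side children have height $-\infty$.

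Order all the source edges from left to right by their lower endpoints, which are incomparable. Those ending in the side subtrees form two intervals, one on each side of $T_{x_m}$. So the stem contains a run of $M/4$ consecutive source edges that are not fast, and different stems give disjoint runs. There are at most $gS$ source edges, and they are fast independently. By Chebyshev's inequality, the number of such runs is w.h.p. at most

$$g(1-\beta)^{M/4}S+\eta S/8\le B\nu^{M/4}S+\eta S/8 .$$

Adding the two bounds and using (5) proves the claim. ∎

**Claim 3.** *For each site there is an event, determined by the clocks in $T_{x_0}$ and of probability at least $\varphi$, on which the site is a $(t+2L)$-comb.*

**Proof.** Choose a source $a\in T_{x_m}$ at depth at most $M$, and a lowest source $a'\in T_{x_m}$ at depth at least $2L$. For each $i<m$, choose a side child $c_i$ of $x_i$. Since $g^d>M$, there is a free node $f_i$ at depth $d$ below $c_i$. Impose the following conditions.

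- A specified edge from $a'$ to a child is fast.
- Every edge of the upward path from $a$ to $x_0$ has $\xi=1$.
- For each $i$, every edge of the downward path from $x_i$ to $f_i$ has $\xi=1$, and $f_i$ is a spark.
- Every source more than $L$ levels below some $c_i$ has $R=1$ and has $\xi>1$ toward all its neighbors.

Since $d\le L$, these conditions involve disjoint sets of variables. Their joint probability is at least

$$\beta\,q^{M+m}\,(q^{d+1}\pi)^m\,\big(p(1-q)^{g+1}\big)^M=\varphi .$$

The first condition gives $h(x_m)\ge t+2L$. The next two give $\tau(f_i)\le M+m+d+1\le t$, and hence $h(c_i)\ge0$. By the last condition, every node of $I\cap T_{c_i}$ is within distance $t$ of a source that is outside $T_{c_i}$ or at most $L$ levels below $c_i$. Hence $h(c_i)\le t+L$. ∎

We now show that $\hat k\le k^*$ w.h.p. There are two cases.

*Case 1: $J<\eta S/2$.* Claim 2 gives $\mathrm{stem}_{k^*}<\eta S$ w.h.p. If there were no alarm up to $k^*$, then (4) would give

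$$\mathrm{stem}_{k^*}\ge\sigma n_{k^*}\ge\sigma\rho^{2L+m+1}n_{t-1}\ge\eta S .$$

*Case 2: $J\ge\eta S/2$.* The events of Claim 3 are independent for sites with incomparable tops. So w.h.p.

$$\mathrm{comb}_{t+2L}\ge J\varphi/2\ge\eta\varphi S/4>\delta S\ge\delta n_{t+2L},$$

by (5) and (3). This raises an alarm at $t+2L$.

Finally, $n_k$ is nonincreasing, and $n_k>\rho n_{k-1}$ before the first alarm. Therefore, w.h.p.,

$$\hat S\ge\rho^{2L+m}n_{t-1}\ge\rho^{2L+m}\beta S/2 .$$

Given $\epsilon$, this proves the lower bound in Theorem 1 for all $S$ above some constant. Increasing $y$ makes that bound trivial for smaller $S$. Together with (6), this completes the proof. ∎

## 6 Proof of Theorem 2

**(a)** Suppose that $K$ is achievable. Fix a source set $A$ so large that the estimator errs with probability at most $1/4$ for every source set of size at least $S=|A|$ and every $t\ge t_0$.

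Let $p=0$, and let $A'$ be the infected set at time $s$. Given $A'$, the snapshot at time $s+t_0$ has the law of a snapshot of age $t_0$ from the sources $A'$. For large $s$, we have $|A'|>K^2S$ with probability at least $1/2$. Then $\hat S>KS$ with probability at least $3/8$, a contradiction.

Let $q=1$ and $p>0$. Let $A'$ be the set of nodes within distance $s$ of $A$, with $s$ so large that $|A'|>K^2S$. Using the same clocks, run $A$ for $t+s$ slots and $A'$ for $t$ slots. The two snapshots agree outside $A'$. With probability tending to one as $t\to\infty$, neither contains a node of $A'$. The estimator cannot be correct for both with probability $3/4$.

**(b)** Let $A$ be the sphere and $A'$ the ball of radius $n$ around a node. Then $|A'|/|A|\to g/(g-1)$ as $n\to\infty$. With the same clocks, the infection times agree outside the interior of the ball. In both processes, each interior node is eventually not in the infected state if $p>0$, and is eventually infected if $p=0$. So the two snapshots coincide with probability tending to one as $t\to\infty$.

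If $K^2<g/(g-1)$ and $n$ is large, the intervals $[|A|/K,K|A|]$ and $[|A'|/K,K|A'|]$ are disjoint. Hence $K$ is not achievable, even when $t$ is given. ∎

## 7 Proof of Theorem 3

Since $gq\ge4$, we have $\lfloor g/2\rfloor q\ge1.6$. The offspring generating function of the right-edge branching process is at most $e^{-0.96}<0.4$ at the point $0.4$. Its survival probability is therefore at least $0.6$. Hence

$$\beta_t\ge0.6q,\qquad\alpha\ge\pi_t\ge0.6,\qquad\lambda\le2/3 .$$

Write $W_c=\mathbf 1\{h^+(c)=t-1\}(-\lambda)^{N(c)}$, so that $\beta_t\hat F=\sum_cW_c$. At most $|I|$ terms are nonzero, and $|I|$ is bounded for given $S$ and $t$.

*Free nodes.* A child of a free node has infection time at least 2, and so has height at most $t-2$. Thus free nodes are never marked.

For a free node $c$, the equality $h^+(c)=t-1$ holds exactly when its parent $a$ is a source, $\xi_{ac}=1$, and some path of $t-1$ right edges from $c$ has every $\xi$ equal to 1. So the free nodes contribute a $\mathrm{Bin}(F,\beta_t)$ variable to $\sum_cW_c$.

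*Non-free nodes.* Let $a$ be a lowest source. Its *left clocks* are the variables $\xi_{ac'}$ and the clocks in $T_{c'}$, over its left children $c'$. By the preceding paragraph, the indicator $\chi_a$ that $a$ is marked is a function of its left clocks, and $P(\chi_a=1)=\alpha$. Thus

$$E(-\lambda)^{\chi_a}=1-\alpha-\lambda\alpha=0. \tag{7}$$

The left clocks do not affect the state of any node outside the left subtrees of $a$.

Let $c$ be non-free, and choose a lowest source $a\in T_c$. The paths that define $h^+(c)$ use no left edge out of $a$. Neither do the paths that define the marks of nodes outside $T_a$. Nodes strictly below $a$ are unmarked. Hence $W_c$ equals $(-\lambda)^{\chi_a}$ times a variable that is independent of the left clocks of $a$. By (7), $EW_c=0$. This proves $E\hat F=F$.

*Variance.* Group the non-free nodes by the set of lowest sources in their subtrees. Any two of these sets are nested or disjoint, so there are fewer than $2S$ groups. Each group lies on a vertical path.

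If $c$ and $c'$ are in different groups, we may assume that some lowest source $a$ belongs to $T_c$ but not to $T_{c'}$. Then $T_{c'}$ is disjoint from $T_a$, and (7) gives $E[W_cW_{c'}]=0$.

Within one group, suppose that $c'$ is strictly above $c$ and $h^+(c)=h^+(c')=t-1$. The path from $c'$ to $c$ contains a left edge, since otherwise $h^+(c')\ge t$. The upper endpoint of its lowest left edge is marked. Therefore $N(c')>N(c)$. It follows that the sum of $W_c$ over a group has absolute value at most $\sum_{j\ge0}\lambda^j\le3$.

The non-free nodes thus contribute a variable with second moment at most $18S$. Using $1/q\le g/4$,

$$\operatorname{Var}\hat F\le\frac{2F}{\beta_t}+\frac{36S}{\beta_t^2}\le\frac{30gS}{q}.$$

The last assertion of the theorem follows from (1) and Chebyshev's inequality. ∎

## 8 Proof of Theorem 4

In this section, $C$ denotes constants that depend only on $p$ and $q$. We first fix a large $g$ and then let $S\to\infty$. For large $g$ we have $\pi\ge1/2$ and $b\ge1/2$. Put $\omega=(1-q/2)^\ell$. Then

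$$\max\{1-\pi,\ (1-\beta)^\ell,\ (1-q)^\ell\}\le\omega,$$

and $\omega$ decays faster than every power of $g$. By Lemma 8, w.h.p. at most $2\omega S$ sources are not sparks.

Call a node *$k$-spoiled* if it has a child of height $k$, and also has a child $c$ with $h(c)\le k$ such that $T_c$ contains a source that is not a spark. The two children may coincide. The nodes $c$ arising in this way satisfy $h(c)\le k<h(\text{parent of }c)$, so they are incomparable. Therefore, for every $k$, at most $2\omega S$ nodes are $k$-spoiled.

By (2), a source that is a spark and lies at depth $j$ below $c$ forces $h(c)\ge t+j$. Consider an unspoiled node with a child of height $k$. If $k<t$, all its children of height at most $k$ are free. If $k=t$, its children of height less than $t$ are free, and those of height $t$ are lowest sources.

### 8.1 The Test Accepts $k=t$

Call a node *ready* if it has at least $\ell$ free children and a child that is a lowest source. There are at most $S$ ready nodes. Let $U$ of them be non-sources. Every unspoiled $t$-exposed node is ready.

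A ready source can be $t$-silent only if none of its source edges is fast. These events are independent, and each has probability at most $\omega$. Including the spoiled nodes, w.h.p. there are at most $U+4\omega S$ silent nodes.

Let $u$ be a ready non-source, and choose a child $w$ that is a lowest source. Consider the event that $w$ is a spark, $\xi_{wu}=1$, and some edge from $u$ to a free child is fast. It has probability at least $q\pi(1-\omega)\ge q/3$, and these events are independent for different $u$.

On this event $h(w)=t$ and $\tau(u)=1$. The free children of $u$ then have height at most $t-2$, and one of them has height exactly $t-2$. So $u$ is $t$-late unless it is spoiled. By Chebyshev's inequality, w.h.p. there are at least $qU/3-3\omega S$ late nodes.

For large $g$, these bounds and (4) give

$$\Delta_t\le7\omega S\le g^{-4}\beta S/2\le g^{-4}n_{t-1}.$$

### 8.2 The Test Rejects Every $2\le k<t$

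Let $r=t-k$. Put $Z=S$ if $r=1$, and $Z=Z_{r-1}$ otherwise. For large $g$, (1) and (4) give $V_1\ge S$ w.h.p. By Lemma 6(a), (b) and (3), w.h.p. the following hold for all $r$:

$$S+Y+V_{r-1}\le CZ,\qquad n_{k-1}\le Cg^2Z,\qquad V_{r+2}\le Cg^3Z. \tag{8}$$

*Silent nodes.* If $r\ge2$, take as candidates the free nodes with $\tau=r-1$. If $r=1$, take the sources with at most one non-free child. There are at least $S/2$ of the latter, by the proof of (1).

For a candidate $u$, consider the event that

- $R_u=1$;
- at least one free child has $\xi=1$, and every such child is a spark;
- at least $\ell$ free children have $\xi>1$.

For large $g$ this has probability at least $p/2$. On this event every free child has height $k$ or $-\infty$, and $u$ is $k$-silent unless it is spoiled. Apply Lemma 6(c) for $r\ge2$ and independence for $r=1$. W.h.p., for all $r$, the number of $k$-silent nodes is at least $pZ/8-2\omega S$.

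*Late nodes.* Call a node *gapped* if, for some $j$, one of its free children has $\xi=j$, at least $\ell$ of its free children have $\xi>j$, and no free child has $\xi=j+1$. A union bound over the first child and the memoryless property show that this has probability at most $g(1-q)^\ell\le g\omega$.

Let $u$ be $k$-late and unspoiled. Suppose that all its free children infected by time $r+2$ are sparks, and note that $r+2\le t$. By (2), its children of heights $k$ and $k-2$ were infected at times $r$ and $r+2$. With $j=r-\tau(u)\ge1$, the first has $\xi=j$, and the second shows that $R_u\ge j+2$.

A free child with $\xi\le j$ then has height at least $k$, and a free child with $\xi=j+1$ has height $k-1$. Since $u$ is exposed, it must be gapped.

Thus every $k$-late node is spoiled, or is the parent of a free non-spark with $\tau\le r+2$, or is a gapped node with $\tau\le r-1$. By Lemma 6(c), (d) and (8), w.h.p. their number is, for all $r$, at most

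$$2\omega S+2\omega V_{r+2}+2g\omega(V_{r-1}+Y)+2y\le Cg^3\omega Z .$$

Combining the two estimates, for large $g$,

$$\Delta_k\ge\Big(\frac{p}{8g}-Cg^3\omega\Big)Z\ge\frac{pZ}{16g}>g^{-4}n_{k-1},$$

where the last step uses (8). Hence Algorithm 3 rejects every $k$ with $2\le k<t$ and accepts $k=t$. ∎

## 9 Conclusion

We studied whether simultaneous sources on a regular tree can be counted from one snapshot without any assumption on their positions. When $gq>1$ and the age is unknown but exceeds a constant, a constant-factor count is possible exactly when a node can recover before infecting a given neighbor. The optimal factor is $\sqrt{g/(g-1)}$ when the age is known and $gq\ge4$. It is the same for an unknown age when $p>0$ and $q<1$ are fixed and the degree is large.

For an unknown age and small degree, we have shown only that the optimal factor is finite and at least this value. The constants in Theorems 1 and 4 have not been optimized, and the algorithms have not been tested by simulation. Sources with different start times and networks with cycles are not covered.
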